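\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\pb}{\mathbf{p}}
\newcommand{\qb}{\mathbf{q}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}

\title{Sharp Consensus Certificates for the\\ Decentralized Wasserstein Barycenter Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized algorithms for the entropy regularized Wasserstein barycenter problem (WBP) are commonly monitored through the disagreement among the nodes.
We determine how much this quantity says about the distance to the barycenter.
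For $m$ nodes and $n$ support points, the total variation error is at most $K(m,n)$ times the disagreement, whatever the measures, the cost and the regularization.
We give an exact combinatorial formula for the best constant.
It equals $\lfloor n/2\rfloor$ for two nodes.
For three or more it is at least exponential in $n$, with $K(m,n)^{1/n}=\Theta(\sqrt{\min\{m,n\}})$.
This growth already occurs in the plane, with the squared Euclidean cost and nearly uniform local estimates.
On the line, in contrast, such estimates admit a constant $O(n^4)$ for every number of nodes and every regularization.
\end{abstract}

\section{Introduction}
This paper studies the accuracy of decentralized solutions to the semi-discrete Wasserstein barycenter problem (WBP)
\begin{equation}\label{wbp}
\min_{p}\ \sum_{i=1}^m \W_i(p),
\end{equation}
where $p$ is a probability vector on $n$ fixed sites and $\W_i(p)$ is the cost of transporting a measure $\mu_i$ to $p$, with entropic regularization $\beta>0$.

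On a single machine, (\ref{wbp}) is usually solved by Bregman projections or through its smooth dual \cite{benamou,cuturi}.
The dual also suits measures that are stored on different machines.
It underlies the parallel method of Staib et al.\ \cite{staib}, the decentralized method of Dvurechensky et al.\ \cite{dvur}, and the asynchronous method of Zhang, Qian and Xie \cite{zqx}.
In the decentralized formulation, the nodes hold dual potentials that sum to zero.
Each node turns its potential into an estimate $p_i$ of the barycenter $p^*$, and the potentials are optimal exactly when these estimates coincide.

Theorem 1 of \cite{zqx} shows that the dual optimality gap controls both the distance to $p^*$ and the consensus distance, which measures how far the estimates are from one another.
The gap and the distance to $p^*$ both involve the unknown optimum, and the experiments in \cite{zqx} report the dual value and the consensus distance instead.
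This suggests a converse question:
\emph{if the nodes nearly agree, how close are they to the barycenter?}

Existing tools give two answers, and both deteriorate as $\beta\to0$.
Strong convexity of the primal bounds the error by a multiple of $\sqrt{\Delta/\beta}$, where $\Delta$ is the disagreement.
This follows from Theorem 1 of \cite{zqx}, and the same argument gives the statistical bounds of \cite{bigot}.
Local strong convexity of the dual, of the kind used in \cite{carlier}, gives a bound that is linear in $\Delta$ but exponential in $1/\beta$.
Disagreement also serves as a stopping rule in \cite{kroshnin}, where it certifies the objective value.
For unregularized discrete problems, Lin et al.\ \cite{lin} showed that total unimodularity is lost when $m,n\ge3$.
We know of no earlier bound on the error in terms of the disagreement that is uniform in $\beta$ and in the measures.

We obtain the following results.
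\begin{itemize}
\item The barycenter lies in an explicit polytope determined by the estimates alone.
Consequently the error is at most $K(m,n)\Delta$, for a combinatorial constant that is optimal for every $\beta$.
We show that $K(2,n)=\lfloor n/2\rfloor$ and that $\log K(m,n)=\frac n2\log\min\{m,n\}+O(n)$, with at least exponential growth as soon as $m\ge3$.
The lower bounds hold in the plane.
\item On the line the error is at most $5n^2\Delta/p_{\min}^2$, where $p_{\min}$ is the smallest entry of the estimates.
This holds for every convex cost, every $m$ and every $\beta$.
\item For small $\beta$, the bound $\sqrt{\Delta/\beta}$ cannot be improved without a dependence on $n$.
It is attained by three nodes on logarithmically many sites.
\end{itemize}
We also extend the linear bounds to stale potentials, and use them to replace the $1/T$ rate for the primal error after $T$ rounds by $1/T^2$, with the same dependence on $\beta$.

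\section{Notation and Preliminaries}
Throughout, $m,n\ge2$ and $[n]=\{1,\dots,n\}$.
For $x\in\R^n$ we write $x(l)$ for a coordinate, $x(S)=\sum_{l\in S}x(l)$, and $\tv{x}=\frac12\|x\|_1$.
The unit vectors are $\eb_l$, the probability simplex is $S_1(n)$, and $Z=\{x\in\R^n:x([n])=0\}$.
Inequalities between vectors are coordinatewise.
Let $B$ be the incidence matrix of the complete graph on $[n]$, with column $B_e=\eb_l-\eb_k$ for the edge $e=\{k,l\}$, $k<l$.
A vector $f$ indexed by these edges is a \emph{flow}, and $Bf$ is its net inflow.

\subsection{Decentralized Wasserstein Barycenter}
Node $i$ holds a probability measure $\mu_i$ on $\R^d$, and $\E_i$ denotes expectation over $y\sim\mu_i$.
The cost $c_l(y)$ of moving $y$ to the site $z_l$ is assumed integrable for every $\mu_i$.
A \emph{plan} is a measurable map $\pi:\R^d\to S_1(n)$, and its \emph{marginal} at node $i$ is $\E_i\pi$.
We suppress the argument $y$ and set
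\[
\W_i(p)=\inf\Big\{\E_i\sum_l\pi(l)\big(c_l+\beta\log\pi(l)\big):\ \E_i\pi=p\Big\}.
\]
This is the objective of \cite{dvur,zqx} up to an additive constant.
We write $\KL_i(\pi|\pi')=\E_i\sum_l\pi(l)\log\frac{\pi(l)}{\pi'(l)}$.
The inequalities of Pinsker and Jensen give
\begin{equation}\label{pinsker}
\KL_i(\pi|\pi')\ge2\tv{\E_i\pi-\E_i\pi'}^2.
\end{equation}
For a potential $v\in\R^n$, the dual function and the associated plan are
\[
\W_i^*(v)=\beta\,\E_i\log\sum_l e^{(v(l)-c_l)/\beta},
\qquad
\sigma_v(l)=\frac{e^{(v(l)-c_l)/\beta}}{\sum_k e^{(v(k)-c_k)/\beta}}.
\]
A \emph{state} is a tuple $u=(u_1,\dots,u_m)$ of potentials.
It is \emph{balanced} if $\sum_iu_i=0$.
Its \emph{estimates} are $p_i=\E_i\sigma_{u_i}$, and $\pb=(p_1,\dots,p_m)$.
The next lemma collects standard facts.\footnote{Complete proofs of all statements, including this lemma, are in the appendix.}

\begin{lemma}[cf.\ \cite{cuturi,benamou,csiszar}]\label{lem:basic}
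\begin{itemize}
\item[(a)] $\W_i^*$ is smooth, $\nabla\W_i^*(v)=\E_i\sigma_v$, and
\[
\nabla^2\W_i^*(v)=\frac1\beta\sum_{e=\{k,l\}}\E_i[\sigma_v(k)\sigma_v(l)]\,B_eB_e^T .
\]
\item[(b)] Problem (\ref{wbp}) has a unique solution $p^*$, and there is a balanced state $u^*$ whose estimates all equal $p^*$.
\item[(c)] If $u$ is balanced and the plans $\pi_1,\dots,\pi_m$ have a common marginal, then
\[
\sum_i\KL_i(\pi_i|\sigma_{u_i})=\sum_i\KL_i(\pi_i|\sigma_{u_i^*})+\sum_i\KL_i(\sigma_{u_i^*}|\sigma_{u_i}).
\]
\end{itemize}
\end{lemma}

We compare the \emph{error} with the \emph{disagreement}, which is the mass that the estimates do not have in common:
\[
\Err(\pb)=\max_i\tv{p_i-p^*},\qquad \Delta(\pb)=1-\sum_l\min_ip_i(l).
\]
We have $\tv{p_i-p_j}\le\Delta(\pb)$, with equality for the two nodes when $m=2$.
The nodes can compute $\Delta(\pb)$ by passing coordinatewise minima to their neighbors.

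Let the network be a connected graph with edge set $\mathcal E$ and diameter $D$, and let $W$ be the Kronecker product of its Laplacian with $I_{n\times n}$.
The dual problem in \cite{dvur,zqx} is to minimize $\varphi(\eta)=\sum_i\W_i^*(u_i)$, where $u=\sqrt W\eta$ ranges over the balanced states.
Its gradient is $\sqrt W\pb$, and the consensus distance is $\|\sqrt W\pb\|^2=\sum_{\{i,j\}\in\mathcal E}\|p_i-p_j\|_2^2$.
The two measures of disagreement are equivalent up to polynomial factors:
\begin{equation}\label{network}
(2|\mathcal E|)^{-1/2}\|\sqrt W\pb\|\le\Delta(\pb)\le\sqrt{nD}\,\|\sqrt W\pb\|.
\end{equation}
The first inequality uses $\|x\|_2^2\le2\tv{x}^2$ on $Z$.
For the second, write $\Delta(\pb)=\sum_l(p_1(l)-\min_ip_i(l))$ and apply the Cauchy--Schwarz inequality along a shortest path and then over $l$.

\subsection{A Combinatorial Formulation}
Suppose that node $i$ can move mass easily within the blocks of a partition $P_i$ of the sites, but not between blocks.
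A vector $x$ acceptable to all nodes must then preserve the mass of every block.
For $\Pb=(P_1,\dots,P_m)$ and $\qb\in S_1(n)^m$, this is the linear system
\begin{equation}\label{system}
x(S)=q_i(S)\qquad\text{for all }i\in[m]\text{ and }S\in P_i.
\end{equation}
We call $\Pb$ \emph{rigid} if (\ref{system}) has exactly one solution $x_\Pb(\qb)\in\R^n$ for every $\qb$.
These finitely many extreme cases control every instance of WBP.

\begin{theorem}\label{thm:hull}
If $\pb$ is the tuple of estimates of a balanced state, then
\[
p^*\in\operatorname{conv}\{x_\Pb(\pb):\ \Pb\text{ is rigid}\}.
\]
\end{theorem}

The proof combines the Laplacian form of the Hessian with the fact, due to Dikin \cite{dikin} and to Ben-Tal and Teboulle \cite{bental}, that a weighted least squares solution is a convex combination of basic solutions.
The Laplacian form is essential.
For general strongly convex objectives, the estimates do not confine the optimum to any bounded set: two quadratics with narrow, almost parallel valleys can place it arbitrarily far away.

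\section{Certificates and Error Analyses}
We first determine the best linear certificate over all instances.
We then show that it becomes polynomial on the line, and examine what a fixed regularization adds.
The last subsection gives the consequences for algorithms.

\subsection{The Optimal Linear Certificate}
Define
\begin{equation}\label{defK}
K(m,n)=\max_{\Pb\text{ rigid}}\ \sup_{\qb:\ \Delta(\qb)>0}\ \frac{\max_i\tv{q_i-x_\Pb(\qb)}}{\Delta(\qb)}.
\end{equation}
To prove that this constant is optimal, we must turn partitions into measures.
Call two sites \emph{adjacent} if there is a point of $\R^d$ whose nearest sites are exactly these two.

\begin{lemma}\label{lem:realize}
Fix $\beta>0$ and distinct sites in $\R^d$.
Suppose that every block of $P_1,\dots,P_m$ is connected under adjacency, that $\Delta(\qb)>0$, and that (\ref{system}) has exactly one solution $x$ for this $\qb$.
Then for every $\varepsilon>0$ there are a dilation of the sites and compactly supported measures $\mu_i$ with densities such that, for the squared Euclidean cost, the state $u=0$ satisfies
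\[
\min_{i,l}p_i(l)\ge\frac1{2n},\qquad
\frac{\Err(\pb)}{\Delta(\pb)}\ge\frac{\max_i\tv{q_i-x}}{\Delta(\qb)}-\varepsilon .
\]
\end{lemma}

The state $u=0$ is the one from which the algorithms of \cite{dvur,zqx} start.
The following is our main result.

\begin{theorem}\label{thm:main}
For all measures, costs and $\beta>0$, every balanced state satisfies
\[
\Err(\pb)\le K(m,n)\,\Delta(\pb).
\]
For each fixed $\beta$, no smaller constant is valid, even for the squared Euclidean cost on $\R^n$ and measures with densities.
Moreover:
\begin{itemize}
\item[(i)] $K(2,n)=\lfloor n/2\rfloor$.
\item[(ii)] There is an absolute constant $c>0$ such that for $m\ge3$, $n\ge4$ and $s=\min\{m,n\}$,
\[
\max\big\{2^{\lfloor(n-1)/3\rfloor},\ (cs)^{n/2}\big\}\le K(m,n)\le n^2s^{n/2}.
\]
\item[(iii)] The lower bounds in (i) and (ii) remain valid for the best constant over instances in the plane with the squared Euclidean cost and $\min_{i,l}p_i(l)\ge1/(2n)$.
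\end{itemize}
\end{theorem}

\begin{proof}[Sketch of Proof]
The full argument has four steps.
\begin{itemize}
\item[Step 1:] Theorem \ref{thm:hull} gives the inequality.
Any two vertices of a regular simplex are adjacent, so Lemma \ref{lem:realize} gives optimality.
\item[Step 2:] For two nodes, the correction is an acyclic flow whose edges are colored by the nodes.
A path contains at most $\lfloor n/2\rfloor$ runs of one color.
\item[Step 3:] In general, (\ref{system}) is a $0/1$ system with $m$ ones in each column, and Hadamard's inequality bounds its solution.
\item[Step 4:] For the lower bounds, Section \ref{sec:examples} embeds a chain of ill-conditioned $0/1$ matrices in a planar adjacency graph.\qedhere
\end{itemize}
\end{proof}

\begin{remark}
Proximity bounds for separable convex programs in terms of subdeterminants are classical \cite{hochbaum}, and Step 2 is in the spirit of the ripple theorem for network flows \cite{granot}.
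Theorem \ref{thm:main} identifies the exact constant for WBP, for arbitrary measures, and determines its growth.
It is a quantitative counterpart of the distinction between two and three measures found in \cite{lin}.
\end{remark}

\subsection{A Polynomial Certificate on the Line}
Without regularization, transport on the line with a convex cost is separable in the cumulative distribution function of $p$.
Entropy couples these coordinates.
We show that the coupling is of order $\beta$, however large the diagonal of the Hessian is.
The strong convexity is also of order $\beta$, and the two factors cancel.

\begin{theorem}\label{thm:line}
Let $d=1$, and suppose that $c_k-c_l$ is nondecreasing whenever $k<l$.
Then for all $m$, all measures and all $\beta>0$, every balanced state satisfies
\[
\Err(\pb)\le\frac{5n^2}{p_{\min}^2}\,\Delta(\pb),\qquad\text{where } p_{\min}=\min_{i,l}p_i(l).
\]
\end{theorem}

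The hypothesis holds when $z_1<\dots<z_n$ and $c_l(y)=\psi(y-z_l)$ with $\psi$ convex.
The nodes obtain $p_{\min}$ from the same minima that give $\Delta(\pb)$.
For estimates with $p_{\min}\ge1/(2n)$ and $m\ge n$ nodes, the best constant is therefore at most $20n^4$ on the line and is $n^{(1/2+o(1))n}$ in the plane.

\subsection{Certificates at a Fixed Regularization}
Part (i) below is a total variation form of the usual strong convexity bound.
Part (ii) shows that it is sharp, and that amplification produces errors of constant size as well as infinitesimal ones.

\begin{theorem}\label{thm:sqrt}
\begin{itemize}
\item[(i)] If $|c_k-c_l|\le C$ holds $\mu_i$-almost everywhere for all $i,k,l$, then every balanced state satisfies
$\Err(\pb)\le2\sqrt{(1+C/\beta)\Delta(\pb)}$.
\item[(ii)] Let $n\ge4$, $0<\delta\le1/500$ and $0<\beta\le1/(500\log(n/\delta))$.
There is an instance with three nodes, the squared Euclidean cost on $\R^n$ and $C=3$, in which the state $u=0$ satisfies
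\[
\Delta(\pb)\le2\delta,\qquad
\Err(\pb)\ge\frac1{2220}\min\Big\{1,\ \sqrt{\delta/\beta},\ 2^{n/3}\delta\Big\}.
\]
\end{itemize}
\end{theorem}

Together with Theorem \ref{thm:main}, this shows that in the stated range the worst error of three nodes with disagreement at most $2\delta$ is of order $\min\{1,\sqrt{\delta/\beta},2^{\Theta(n)}\delta\}$.

\subsection{Consequences for Decentralized Algorithms}
In this subsection, $K$ stands for $K(m,n)$, or for $5n^2/p_{\min}^2$ in the setting of Theorem \ref{thm:line}.

Potentials that are read at different times need not be balanced.
Balance is also lost when a single node changes its own potential, which is how we read Algorithm 3 of \cite{zqx}.
The resulting error is additive and is not multiplied by $K$.

\begin{corollary}\label{cor:stale}
Let $u$ be any state and $\bar u=\frac1m\sum_iu_i$. Then
\[
\Err(\pb)\le K\Delta(\pb)+\frac{\max_l\bar u(l)-\min_l\bar u(l)}{4\beta}.
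\]
\end{corollary}

Since disagreement is controlled by the dual gradient, methods that make gradients small also make the error small.

\begin{corollary}\label{cor:rate}
Let $\eta^*$ minimize $\varphi$.
Starting from $\eta=0$ and using exact gradients, run $T$ steps of the fast gradient method and then $T$ steps of the method OGM-G of \cite{kim}.
This takes $2T$ synchronous communication rounds, and the final estimates satisfy
\[
\Err(\pb)\le\frac{3K\sqrt{nD}\,\lambda_{\max}(W)\,\|\eta^*\|}{\beta T^2}.
\]
\end{corollary}

Passing through the dual gap, as in Theorem 1 of \cite{zqx}, gives an error of order $1/(\beta T)$.
The faster rate costs the factor $K$, and so it is most useful for two nodes and on the line.

\section{Examples}\label{sec:examples}
We now construct the systems (\ref{system}) that give the lower bounds.
In each example $q$ is the uniform vector, $0<\delta\le1/n$, and $\xi=x-q$.
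One node has its $q_i$ obtained from $q$ by moving mass $\delta$ between two sites, and all other nodes have $q_i=q$.
Thus $\Delta(\qb)=\delta$.
A node that is not mentioned has the partition $\{[n]\}$.
Encoding linear recursions in coupled flow constraints is an old device; see, for example, \cite{itai}.

\subsection{Two Nodes on the Line}\label{ex:two}
Take the sites $1,\dots,n$ on a line, where consecutive sites are adjacent.
Let $P_1$ have blocks $\{1,2\},\{3,4\},\dots$ and let $P_2$ have blocks $\{1\},\{2,3\},\{4,5\},\dots$, with a final singleton where needed.
Set $q_2=q+\delta(\eb_1-\eb_n)$.
The unique solution has $\xi(l)=(-1)^{l-1}\delta$ for $l\le2\lfloor n/2\rfloor$, and $\xi(n)=0$ if $n$ is odd.
Hence $\tv{\xi}=\lfloor n/2\rfloor\delta$.

\subsection{Three or More Nodes in the Plane}\label{ex:plane}
Fix integers $G,r\ge1$ with $G(r+1)\le n-1$.
We use three kinds of sites:
\begin{itemize}
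\item \emph{line sites} $(j,0)$ for $1\le j\le n-G-1$, each denoted by $j$;
\item \emph{hubs} $h_g=((g-\frac12)r,\,1)$ for $1\le g\le G$;
\item a \emph{sink} $o=(0,-1)$.
\end{itemize}
Line sites $j>Gr$ are called \emph{spare}.

Consecutive line sites are adjacent, as their midpoint shows.
Each line site $j$ is adjacent to $o$: moving down from $(j,0)$, the site $j$ stays closer than the hubs and the other line sites, and eventually $o$ ties with it.
The hub $h_g$ is adjacent to every line site $j$ with $(g-1)r\le j\le gr$.
To see this, move up from a point $(\zeta,0)$ with $|\zeta-j|\le\frac14$ and $(g-1)r<\zeta<gr$.
Along this ray $j$ is the unique nearest line site, $h_g$ is the unique nearest hub, and $o$ is farther than $j$.
Eventually $h_g$ ties with $j$.
In particular, the adjacency graph is connected.

\paragraph{Doubling with three nodes.}
Take $r=2$ and write $h_{G+1}=o$.
Let $P_i$ consist of the components of the forest $F_i$ that has the following edges for $g=1,\dots,G$:
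\begin{equation}\label{forests}
\begin{aligned}
F_1&:\ \{h_g,2g-1\},\ \{2g,o\},\\
F_2&:\ \{h_g,2g\},\ \{2g-1,o\},\\
F_3&:\ \{2g-1,2g\},\ \{2g,h_{g+1}\}.
\end{aligned}
\end{equation}
Set $q_3=q+\delta(\eb_{h_1}-\eb_o)$.
The singleton $\{h_1\}\in P_3$ forces $\xi(h_1)=\delta$.
The first two nodes force $\xi(2g-1)=\xi(2g)=-\xi(h_g)$, and the third then forces $\xi(h_{g+1})=2\xi(h_g)$ for $g<G$.
So the only candidate is
\begin{equation}\label{doubling}
\xi(h_g)=-\xi(2g-1)=-\xi(2g)=2^{g-1}\delta\quad(g\le G),\qquad \xi(o)=(2^G-1)\delta,
\end{equation}
with $\xi=0$ on spare sites.
It also satisfies the three equations whose blocks contain $o$.
Hence $\tv{\xi}\ge2^G\delta$.

\paragraph{A chain of ill-conditioned matrices.}
Let $\chi(r)$ be the largest absolute value of an entry of $M^{-1}$, over invertible $r\times r$ matrices $M$ with entries in $\{0,1\}$.
Alon and Vu \cite{alon}, extending a construction of H{\aa}stad \cite{hastad}, proved that $\log_2\chi(r)\ge\frac r2\log_2r-(2+o(1))r$.
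As $\chi(r)\ge1$, there is an absolute constant $c_1>0$ with
\begin{equation}\label{alonvu}
\log\chi(r)\ge\tfrac r2\log r-c_1r\qquad\text{for all }r\ge1.
\end{equation}
Suppose $m\ge r+1$.
After permuting rows and columns, choose $M$ with $|(M^{-1})_{r1}|=\chi(r)$.
Define
\[
S_{g,j}=\{h_g\}\cup\{(g-1)r+l:\ M_{jl}=1\},
\]
and add the line site $(g-1)r$ to $S_{g,1}$ when $g\ge2$.
Distribute the blocks as follows.
\begin{itemize}
\item Node $j$, for $2\le j\le r$, receives $S_{g,j}$ for all $g$.
\item Node $1$ receives $S_{g,1}$ for odd $g$, the singleton $\{h_g\}$ for even $g$, and every spare site as a singleton.
\item Node $r+1$ receives $S_{g,1}$ for even $g$, and the singleton $\{h_g\}$ for odd $g$.
\end{itemize}
The blocks of each node are disjoint and cover all hubs, and $S_{g,j}$ is connected through $h_g$.
Each of these nodes puts its remaining sites into one last block, which is connected through $o$.

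Set $q_1=q+\delta(\eb_{h_1}-\eb_o)$, and let $\xi_g\in\R^r$ be the restriction of $\xi$ to the line sites $(g-1)r+1,\dots,gr$.
System (\ref{system}) says that $\xi$ vanishes on hubs and spare sites, that $\xi([n])=0$, and that
\[
M\xi_1=\delta\,\eb_1,\qquad M\xi_g=-\xi_{g-1}(r)\,\eb_1\quad(2\le g\le G).
\]
The equations of the last blocks follow from these.
The solution is unique, and $\tv{\xi}\ge|\xi_G(r)|=\chi(r)^G\delta$.

\section{Conclusion}
Agreement among the nodes certifies the accuracy of a balanced state with a constant that depends only on $m$ and $n$.
We found this constant exactly for two nodes, and its $n$-th root up to an absolute factor in general.
Planar instances attain that growth, whereas the line admits a polynomial certificate when no site is nearly empty.
We have not determined the exact base of the exponential for a fixed $m\ge3$, or the best dependence on $n$ and $p_{\min}$ on the line.

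\begin{thebibliography}{99}\small
\bibitem{alon} N. Alon and V. H. Vu. Anti-Hadamard matrices, coin weighing, threshold gates and indecomposable hypergraphs. \emph{J. Combin. Theory Ser. A}, 79, 1997.
\bibitem{altschuler} J. Altschuler, J. Weed and P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. \emph{NeurIPS}, 2017.
\bibitem{beck} A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.}, 2, 2009.
\bibitem{benamou} J.-D. Benamou, G. Carlier, M. Cuturi, L. Nenna and G. Peyr\'e. Iterative Bregman projections for regularized transportation problems. \emph{SIAM J. Sci. Comput.}, 37, 2015.
\bibitem{bental} A. Ben-Tal and M. Teboulle. A geometric property of the least squares solution of linear equations. \emph{Linear Algebra Appl.}, 139, 1990.
\bibitem{bigot} J. Bigot, E. Cazelles and N. Papadakis. Data-driven regularization of Wasserstein barycenters with an application to multivariate density registration. arXiv:1804.08962.
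\bibitem{carlier} G. Carlier. On the linear convergence of the multimarginal Sinkhorn algorithm. \emph{SIAM J. Optim.}, 32, 2022.
\bibitem{csiszar} I. Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Ann. Probab.}, 3, 1975.
\bibitem{cuturi} M. Cuturi and G. Peyr\'e. A smoothed dual approach for variational Wasserstein problems. \emph{SIAM J. Imaging Sci.}, 9, 2016.
\bibitem{dikin} I. I. Dikin. On the speed of an iterative process. \emph{Upravlyaemye Sistemy}, 12, 1974.
\bibitem{dvur} P. Dvurechensky, D. Dvinskikh, A. Gasnikov, C. A. Uribe and A. Nedi\'c. Decentralize and randomize: faster algorithm for Wasserstein barycenters. \emph{NeurIPS}, 2018.
\bibitem{granot} F. Granot and A. F. Veinott. Substitutes, complements and ripples in network flows. \emph{Math. Oper. Res.}, 10, 1985.
\bibitem{hastad} J. H{\aa}stad. On the size of weights for threshold gates. \emph{SIAM J. Discrete Math.}, 7, 1994.
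\bibitem{hochbaum} D. S. Hochbaum and J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. \emph{J. ACM}, 37, 1990.
\bibitem{itai} A. Itai. Two-commodity flow. \emph{J. ACM}, 25, 1978.
\bibitem{kim} D. Kim and J. A. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. \emph{J. Optim. Theory Appl.}, 188, 2021.
\bibitem{kroshnin} A. Kroshnin, N. Tupitsa, D. Dvinskikh, P. Dvurechensky, A. Gasnikov and C. A. Uribe. On the complexity of approximating Wasserstein barycenters. \emph{ICML}, 2019.
\bibitem{lin} T. Lin, N. Ho, X. Chen, M. Cuturi and M. I. Jordan. Fixed-support Wasserstein barycenters: computational hardness and fast algorithm. \emph{NeurIPS}, 2020.
\bibitem{nesterov} Y. Nesterov, A. Gasnikov, S. Guminov and P. Dvurechensky. Primal-dual accelerated gradient methods with small-dimensional relaxation oracle. \emph{Optim. Methods Softw.}, 36, 2021.
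\bibitem{staib} M. Staib, S. Claici, J. Solomon and S. Jegelka. Parallel streaming Wasserstein barycenters. \emph{NeurIPS}, 2017.
\bibitem{zqx} C. Zhang, H. Qian and J. Xie. An asynchronous decentralized algorithm for Wasserstein barycenter problem. arXiv:2304.11653.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:basic}}
The derivatives of the log-sum-exp function are bounded, so we may differentiate under $\E_i$.
The integrand has gradient $\sigma_v$ and Hessian $\beta^{-1}(\operatorname{diag}\sigma_v-\sigma_v\sigma_v^T)$, which gives (a).

Projecting each $u_i$ onto $Z$ keeps a state balanced and does not change $\sum_i\W_i^*(u_i)$.
This sum is coercive on $Z^m$, because $\W_i^*(v)\ge\max_lv(l)-\E_i\max_lc_l$.
It therefore has a minimizer $u^*$ among balanced states.
By the Lagrange condition, the estimates of $u^*$ have a common value $p^*$.

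For balanced $u$ and plans with a common marginal, the terms $\langle u_i,\E_i\pi_i\rangle$ sum to zero.
The definition of $\sigma_{u_i}$ then gives
\begin{equation}\label{gibbs}
\sum_i\E_i\sum_l\pi_i(l)\big(c_l+\beta\log\pi_i(l)\big)=\beta\sum_i\KL_i(\pi_i|\sigma_{u_i})-\sum_i\W_i^*(u_i).
\end{equation}
Taking $u=u^*$ and using (\ref{pinsker}) shows that $p^*$ is the unique minimizer, which is (b).
By (\ref{gibbs}), the difference $\sum_i\KL_i(\pi_i|\sigma_{u_i})-\sum_i\KL_i(\pi_i|\sigma_{u_i^*})$ does not depend on the plans.
Evaluating it at $\pi_i=\sigma_{u_i^*}$ gives (c).\qed

\subsection{Proof of Theorem \ref{thm:hull}}
\textbf{Step 1: exact linearization.}
Let $v_i$ be the projection of $u_i^*-u_i$ onto $Z$, so that $\sum_iv_i=0$.
Integrating the Hessian from $u_i$ to $u_i^*$ gives weights $w_{i,e}>0$ such that
\begin{equation}\label{linear}
p^*-p_i=Bf_i,\qquad f_{i,e}=w_{i,e}B_e^Tv_i.
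\end{equation}
Let $A$ map a tuple of flows $(g_1,\dots,g_m)$ to $(Bg_i-Bg_m)_{i<m}\in Z^{m-1}$.
This map is onto.
Using an orthonormal basis of $Z^{m-1}$, we regard it as a matrix of full row rank with columns indexed by the pairs $(i,e)$.
Put $\Lambda=\operatorname{diag}(w_{i,e})$ and $b=(p_m-p_i)_{i<m}$.
Since $v_m=-\sum_{i<m}v_i$, (\ref{linear}) gives $Af=b$ and $f=\Lambda A^T(v_i)_{i<m}$.
Hence
\[
f=\Lambda A^T(A\Lambda A^T)^{-1}b.
\]

\textbf{Step 2: basic solutions.}
For each column basis $J$ of $A$, let $f^J$ be the solution of $Ag=b$ supported on $J$, and let
\[
\omega_J=\frac{(\det A_J)^2\prod_{j\in J}w_j}{\det(A\Lambda A^T)}.
\]
These weights sum to one by the Cauchy--Binet formula.
Fix a column index $j$, and let $A'$ be $A$ with $b$ added to column $j$.
The matrix determinant lemma gives $\det(A'\Lambda A^T)=(1+f_j)\det(A\Lambda A^T)$.
Cramer's rule gives $\det A'_J=(1+f^J_j)\det A_J$ for each basis $J$.
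Expanding $\det(A'\Lambda A^T)$ by the Cauchy--Binet formula, we obtain $f_j=\sum_J\omega_Jf^J_j$.
Thus $f=\sum_J\omega_Jf^J$, which is the identity of \cite{dikin,bental}.

\textbf{Step 3: bases give rigid partitions.}
For a basis $J$, let $P_i$ be the set of components of the graph on $[n]$ with edges $J_i=\{e:(i,e)\in J\}$, and write $\Pb(J)=(P_1,\dots,P_m)$.
Given $\qb$, solve $Ag=(q_m-q_i)_{i<m}$ with $g$ supported on $J$.
Then $x=q_i+Bg_i$ does not depend on $i$, and it satisfies (\ref{system}).

The difference of two solutions of (\ref{system}) sums to zero on every component of $J_i$.
For each $i$ it therefore equals $Bg_i'$ for a flow $g_i'$ supported on $J_i$.
Then $Ag'=0$, so $g'=0$ and the two solutions coincide.
Hence $\Pb(J)$ is rigid and $x_{\Pb(J)}(\pb)=p_m+Bf^J_m$.
By Step 2,
\[
p^*=p_m+Bf_m=\sum_J\omega_J\,x_{\Pb(J)}(\pb).\tag*{\qed}
\]

\subsection{Proof of Lemma \ref{lem:realize}}
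We first prove a quantitative version, which is also used for Theorem \ref{thm:sqrt}.
The cost is $c_l(y)=\|y-z_l\|^2$.
A \emph{witness} for a set $e$ of one or two sites is a point $y_e$ whose nearest sites are exactly those in $e$.
We take each site as its own witness.
The \emph{gap} of $y_e$ is $\min_{l\notin e}c_l(y_e)-\min_lc_l(y_e)>0$, with $\min\emptyset=\infty$.

\begin{lemma}\label{lem:quant}
Let $F_1,\dots,F_m$ be forests on the sites, and suppose that all sites and all their edges have witnesses of gap at least $\gamma$.
Let $ne^{-\gamma/\beta}\le\rho\le\frac12$, $0\le t\le\frac12$ and $\qb\in S_1(n)^m$.
Suppose there are masses $\alpha_{i,e}>0$ for $e\in F_i$, and flows $f_i$ supported on $F_i$, such that
\[
\frac12\sum_{e\in F_i:\,l\in e}\alpha_{i,e}\le q_i(l),\qquad |f_{i,e}|\le t\alpha_{i,e},\qquad q_1+Bf_1=\dots=q_m+Bf_m.
\]
Then there are measures with densities, supported arbitrarily close to the witnesses, for which the state $u=0$ has $p_i\ge(1-\rho)q_i$, and every component $S$ of $F_i$ satisfies
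\[
|p^*(S)-q_i(S)|\le\ell:=\frac{8mt^2+4m\rho+2\sqrt\rho}{\log(1/\rho)}.
\]
\end{lemma}

\begin{proof}
At $y_e$, each $l\in e$ has $\sigma_0(l)\ge1/(|e|+\rho)>(1-\rho)/|e|$.
Choose disjoint balls around the witnesses, so small that $\sigma_0(l)>(1-\rho)/|e|$ holds throughout the ball of $e$.
On that ball, let $\pi^0$ be the uniform distribution on $e$.
Then $\sigma_0\ge(1-\rho)\pi^0$.

Let $\mu_i$ spread mass $\alpha_{i,e}$ uniformly over the ball of each edge $e\in F_i$, and mass $q_i(l)-\frac12\sum_{e\ni l}\alpha_{i,e}$ over the ball of each site $l$.
This is a probability measure with $\E_i\pi^0=q_i$, so $p_i\ge(1-\rho)q_i$.

Let $\pi_i$ equal $\pi^0+(f_{i,e}/\alpha_{i,e})B_e$ on the ball of $e\in F_i$, and $\pi^0$ on the other balls.
These plans have the common marginal $q_i+Bf_i$.
Relative entropy is at most the $\chi^2$ divergence, so $\KL_i(\pi_i|\pi^0)\le4t^2$.
Therefore $\KL_i(\pi_i|\sigma_0)\le4t^2-\log(1-\rho)\le4t^2+2\rho$.
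Lemma \ref{lem:basic}(c) gives
\[
\KL_i(\sigma_{u_i^*}|\sigma_0)\le m(4t^2+2\rho).
\]

Draw $y\sim\mu_i$ and then a site $l$ from a plan at $y$.
Let $N$ be the event that $\pi^0(l)=0$ at $y$.
Under $\sigma_0$ its probability is at most $\rho$.
Call its probability under $\sigma_{u_i^*}$ $\ell_i$.
The entropy inequality $\E_Q\phi\le\KL(Q|Q')+\log\E_{Q'}e^\phi$, with $\phi=\frac12\log(1/\rho)\mathbf 1_N$, yields
\[
\tfrac12\log(1/\rho)\,\ell_i\le m(4t^2+2\rho)+\log(1+\sqrt\rho).
\]
So $\ell_i\le\ell$.
If $S$ is a component of $F_i$, then $\pi^0(S)\in\{0,1\}$ holds $\mu_i$-almost everywhere, and $\mathbf 1_S(l)=\pi^0(S)$ outside $N$.
Taking expectations under $\sigma_{u_i^*}$ gives $|p^*(S)-q_i(S)|\le\ell_i$.
\end{proof}

To deduce Lemma \ref{lem:realize}, let $F_i$ consist of a spanning tree of each block of $P_i$ in the adjacency graph.
By (\ref{system}), there are flows $f_i$ on $F_i$ with $Bf_i=x-q_i$.
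Replace $q_i$ and $x$ by $(1-\theta)\mathbf 1/n+\theta q_i$ and $(1-\theta)\mathbf 1/n+\theta x$.
This multiplies $\Delta(\qb)$, the differences $x-q_i$ and the flows by $\theta$.
The target ratio is unchanged, and $x$ is still the unique solution.
For a small enough $\theta\in(0,\frac13]$, the conditions on masses and flows in Lemma \ref{lem:quant} hold with $\alpha_{i,e}=1/n^2$ and $t=\frac12$.

Fix this $\theta$ and dilate the sites and witnesses.
Then $\gamma\to\infty$, so we can let $\rho\to0$, and $\ell\to0$.
Hence $p_i\to q_i$, whose entries are at least $2/(3n)$.
Every limit point of $p^*$ solves (\ref{system}), so $p^*\to x$.
Both conclusions follow.\qed

\subsection{Proof of Theorem \ref{thm:main}}
\textbf{Step 1: validity and optimality.}
The inequality follows from Theorem \ref{thm:hull}, definition (\ref{defK}) and convexity of the norm.
This includes the case $\Delta(\pb)=0$, in which every $x_\Pb(\pb)$ equals $p_1$.
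For the sites $z_l=\eb_l$ in $\R^n$, the midpoint of any two sites is a witness for them.
Lemma \ref{lem:realize} thus applies to every pair $(\Pb,\qb)$ in (\ref{defK}), and the constant is optimal for each $\beta$.

\textbf{Step 2: two nodes.}
Here $v_2=-v_1$ in (\ref{linear}).
Place the flows $f_1$ and $-f_2$ on two copies of the complete graph with the same vertices, colored $1$ and $2$.
Both flows run in the direction of increasing $v_1$, so their union is acyclic.
Its net inflow is $p_2-p_1$.
It therefore decomposes into simple directed paths of total weight $\tv{p_2-p_1}=\Delta(\pb)$.

A path has at most $n-1$ edges, and hence at most $\lfloor n/2\rfloor$ maximal runs of color $i$.
The net inflow of a unit flow along one run has total variation norm $1$.
Thus $\tv{p^*-p_i}=\tv{Bf_i}\le\lfloor n/2\rfloor\Delta(\pb)$, and Step 1 gives $K(2,n)\le\lfloor n/2\rfloor$.
Section \ref{ex:two} and Lemma \ref{lem:realize} give the reverse inequality, with sites on a line in the plane.

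\textbf{Step 3: the general upper bound.}
Let $\Pb$ be rigid, fix a node $j$, and put $\xi=x_\Pb(\qb)-q_j$.
For $S\in P_i$ we have $|\xi(S)|=|q_i(S)-q_j(S)|\le\Delta(\qb)$.
By uniqueness, the indicators of the blocks span $\R^n$.
Choose $n$ independent ones as the rows of a matrix $M$.
Each column of $M$ has at most $s$ ones, so Hadamard's inequality bounds every cofactor by $s^{(n-1)/2}$.
Since $|\det M|\ge1$, Cramer's rule gives $|\xi(l)|\le ns^{(n-1)/2}\Delta(\qb)$ for every $l$.
Hence $K(m,n)\le n^2s^{n/2}$.

\textbf{Step 4: the planar lower bounds.}
Apply Lemma \ref{lem:realize} to the systems of Section \ref{ex:plane}.
The doubling system with $G=\lfloor(n-1)/3\rfloor$ gives the first lower bound in (ii).

For the second, put $s'=\min\{m,n-1\}\ge s/2$.
If $s'=3$, then $s\le4$ and it suffices that $c\le\frac14$.
If $s'\ge4$, take
\[
G=\lceil(n-1)/s'\rceil,\qquad r=\lfloor(n-1)/G\rfloor-1.
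\]
Since $s'/2\le(n-1)/G\le s'$, we have $r+1\le m$ and $r\ge\lfloor s'/2\rfloor-1\ge\max\{1,s'/5\}$.
We also have $G(r+1)\le n-1$ and $Gr\ge n-2G$.
By (\ref{alonvu}) and $G\log r\le Gr\le n$,
\[
\log\big(\chi(r)^G\big)\ge\frac n2\log r-G\log r-c_1Gr\ge\frac n2\log\frac s{10}-(1+c_1)n.
\]
This proves (ii).
All the lower bounds came from Lemma \ref{lem:realize} with planar sites, which proves (iii).\qed

\subsection{Proof of Theorem \ref{thm:line}}
Dividing costs and potentials by $\beta$, we may assume $\beta=1$.
For $1\le a<n$ put $d_a=\eb_{a+1}-\eb_a$ and $x_{>a}=\sum_{l>a}x(l)$.
Every $x\in Z$ satisfies $x=\sum_ax_{>a}d_a$ and $|x_{>a}|\le\tv{x}$.

\textbf{Step 1: the inverse map.}
Let $p$ be a probability vector with positive entries.
The function $\W_i^*(v)-\langle v,p\rangle$ is coercive on $Z$, by the lower bound used in the proof of Lemma \ref{lem:basic}.
Its Hessian is positive definite on $Z$.
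So there is a unique $U_i(p)\in Z$ with $\nabla\W_i^*(U_i(p))=p$.
By the inverse function theorem, $U_i$ is smooth and $DU_i(p)=H^{-1}$, where $H=\nabla^2\W_i^*(U_i(p))$ is inverted on $Z$.

The quantity $v^THv$ is an expected variance, so it is at most $\|v\|_\infty^2$.
For $x\in Z$, taking $v=\|x\|_1\operatorname{sign}(x)$ gives
\begin{equation}\label{strong}
x^TH^{-1}x\ge2\langle v,x\rangle-v^THv\ge\|x\|_1^2.
\end{equation}

\textbf{Step 2: the off-diagonal entries are bounded.}
We claim that, whatever $\mu_i$ is,
\begin{equation}\label{offdiag}
\sum_{a\ne b}|d_a^TH^{-1}d_b|\le2n\sum_lp(l)^{-2}.
\end{equation}
Write $\sigma=\sigma_{U_i(p)}$ and $w_{kl}=\E_i[\sigma(k)\sigma(l)]$.
For $k<j<l$, the hypothesis on the costs makes $\sigma(k)/\sigma(j)$ nonincreasing in $y$ and $\sigma(l)/\sigma(j)$ nondecreasing in $y$.
Chebyshev's association inequality for the finite measure $\sigma(j)^2d\mu_i$ gives $w_{kl}w_{jj}\le w_{kj}w_{jl}$.
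Since $w_{jj}\ge p(j)^2$,
\begin{equation}\label{tp}
w_{kl}\le\frac{w_{kj}w_{jl}}{p(j)^2}\qquad(k<j<l).
\end{equation}

Fix $b$ and let $v=H^{-1}d_b$, so that $d_a^TH^{-1}d_b=v(a+1)-v(a)$.
Sending $w_{kl}(v(l)-v(k))$ from $k$ to $l$ defines an acyclic unit flow from $b$ to $b+1$.
Set
\[
\phi_j^+=\sum_{l>j}w_{jl}|v(l)-v(j)|,\qquad\phi_j^-=\sum_{k<j}w_{kj}|v(j)-v(k)|.
\]
The flow is a convex combination of simple paths, so $\phi_j^++\phi_j^-\le2$.

For $a\ne b$, the net flow across the cut between $a$ and $a+1$ vanishes:
\[
\sum_{k\le a<l}w_{kl}\big(v(l)-v(k)\big)=0.
\]
Split each difference at $a$ and $a+1$, and let $\Gamma=\sum_{k\le a<l}w_{kl}>0$.
Then
\begin{align*}
\Gamma\,|v(a+1)-v(a)|
&\le\sum_{k\le a}\sum_{l>a+1}w_{kl}|v(l)-v(a+1)|+\sum_{k<a}\sum_{l>a}w_{kl}|v(a)-v(k)|\\
&\le\Gamma\,\frac{\phi_{a+1}^+}{p(a+1)^2}+\Gamma\,\frac{\phi_a^-}{p(a)^2}.
\end{align*}
The last line applies (\ref{tp}) with $j=a+1$ in the first sum and $j=a$ in the second.
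It also uses $\sum_{k\le a}w_{k,a+1}\le\Gamma$ and $\sum_{l>a}w_{al}\le\Gamma$.
Dividing by $\Gamma$ and summing over $a\ne b$ gives at most $2\sum_lp(l)^{-2}$.
Summing over $b$ proves (\ref{offdiag}).

\textbf{Step 3: cancelling the diagonal entries.}
The diagonal entries $d_a^TH^{-1}d_a$ can be arbitrarily large, so we choose a reference point at which their contributions cancel.
Write $\Delta=\Delta(\pb)$.
We may assume $\Delta\le p_{\min}/4$, since otherwise the claimed bound exceeds $1$.
Consider the compact convex set
\[
\mathcal Q=\Big\{q\in\R^n:\ q([n])=1,\ \ \min_i(p_i)_{>a}\le q_{>a}\le\max_i(p_i)_{>a}\ \text{ for all }a\Big\}.
\]
For $q\in\mathcal Q$ we have $|(q-p_i)_{>a}|\le\Delta$, and hence $|q(l)-p_i(l)|\le2\Delta$.
So the midpoint $x=(q+p^*)/2$ has entries at least $p_{\min}/4$.
Define
\[
R_i=\int_0^1DU_i\big(p_i+\theta(x-p_i)\big)\,d\theta,\qquad r_{i,a}=d_a^TR_id_a>0.
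\]
These depend continuously on $q$.
Map $q$ to the point $q'\in\mathcal Q$ with
$q'_{>a}=\sum_ir_{i,a}(p_i)_{>a}\big/\sum_ir_{i,a}$.
By Brouwer's theorem this map has a fixed point.
From now on $q$ is such a point, so that
\begin{equation}\label{cancel}
\sum_ir_{i,a}(q-p_i)_{>a}=0\qquad\text{for all }a.
\end{equation}
We have $\int_0^1(p_i(l)+\theta(x(l)-p_i(l)))^{-2}d\theta=1/(p_i(l)x(l))\le4/p_{\min}^2$.
Hence (\ref{offdiag}) gives
\begin{equation}\label{offavg}
\sum_{a\ne b}|d_a^TR_id_b|\le8n^2/p_{\min}^2.
\end{equation}

\textbf{Step 4: conclusion.}
Put $\xi=x-q=p^*-x$.
The map $\sum_iU_i$ is monotone and vanishes at $p^*$, so $\langle\xi,\sum_iU_i(x)\rangle\le0$.
Balance gives $\sum_iU_i(p_i)=0$.
Therefore
\[
0\ge\sum_i\xi^TR_i(x-p_i)=\sum_i\xi^TR_i\xi+\sum_i\sum_{a,b}\xi_{>a}\,(d_a^TR_id_b)\,(q-p_i)_{>b}.
\]
The first sum is at least $m\|\xi\|_1^2$ by (\ref{strong}).
In the second, the terms with $a=b$ cancel by (\ref{cancel}).
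By (\ref{offavg}), the remaining terms have total absolute value at most $m\cdot\frac12\|\xi\|_1\cdot\Delta\cdot8n^2/p_{\min}^2$.
Thus
\[
\tv{p^*-q}=\|\xi\|_1\le4n^2\Delta/p_{\min}^2.
\]
Adding $\tv{q-p_i}\le n\Delta$ completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:sqrt}}
\textbf{Part (i).}
Put $\kappa=C/\beta$ and $\Delta=\Delta(\pb)$.
We may assume $\Delta\le\frac12$.
Let $a(l)=\min_ip_i(l)$ and $q=a/(1-\Delta)$.
Following the rounding idea of \cite{altschuler}, define
\[
\pi_i(l)=\sigma_{u_i}(l)\frac{a(l)}{p_i(l)}+\tau_i\,q(l),\qquad
\tau_i=1-\sum_l\sigma_{u_i}(l)\frac{a(l)}{p_i(l)}\in[0,1].
\]
Then $\E_i\tau_i=\Delta$, and every $\pi_i$ is a plan with marginal $q$.

The bound on the costs shows that $\sigma_{u_i}(l)$ varies in $y$ by a factor of at most $e^{2\kappa}$, almost everywhere.
So $\sigma_{u_i}(l)\ge e^{-2\kappa}p_i(l)\ge e^{-2\kappa}q(l)/2$, and the ratio $\zeta=\pi_i(l)/\sigma_{u_i}(l)$ is at most $3e^{2\kappa}$.
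We have $\zeta\log\zeta\le0$ for $\zeta\le1$, and $\zeta\log\zeta\le(\zeta-1)(1+\log\zeta)$ for $\zeta\ge1$.
Since $\sum_l(\pi_i(l)-\sigma_{u_i}(l))_+\le\tau_i$, it follows that
\[
\KL_i(\pi_i|\sigma_{u_i})\le(1+\log3+2\kappa)\Delta\le2.1(1+\kappa)\Delta.
\]
Lemma \ref{lem:basic}(c) and (\ref{pinsker}) give $\tv{q-p^*}^2\le1.05(1+\kappa)\Delta$.
Both $q$ and $p_i$ dominate $a$, so $\tv{q-p_i}\le\Delta\le\sqrt{\Delta/2}$.
The claim follows because $\sqrt{1.05}+\sqrt{1/2}<2$.

\textbf{Part (ii).}
Take the sites $z_l=\eb_l$ in $\R^n$, with midpoints as the witnesses of edges.
All gaps are at least $1$, and $|c_k-c_l|\le3$ near the witnesses.
Put
\[
\rho=e^{-1/(2\beta)},\qquad\varepsilon_0=\min\Big\{\frac1{16},\ \frac{\sqrt{\delta/\beta}}{222}\Big\}.
\]
The assumptions imply $ne^{-1/\beta}\le\rho\le\delta^2$, $\beta\le1/500$ and $2\delta\le\varepsilon_0$.
Let $G\ge1$ be the largest integer with $3G+1\le n$ and $\varepsilon:=2^G\delta\le\varepsilon_0$.
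Then
\begin{equation}\label{epslow}
\varepsilon\ge\min\{\varepsilon_0/2,\ 2^{n/3-1}\delta\}.
\end{equation}

Label the sites as in Section \ref{ex:plane} with $r=2$, and use the forests (\ref{forests}).
Let $q$ give mass $2^{g-G-3}$ to each of $h_g$, $2g-1$ and $2g$ for $g\le G$, and no mass to spare sites.
Give the rest, which exceeds $\frac14$, to $o$.
Set $q_1=q_2=q$ and $q_3=q+\delta(\eb_{h_1}-\eb_o)$.
Give each edge of index $g$ in (\ref{forests}) the mass $\alpha_{i,e}=2^{g-G-3}$.

In each forest, a site other than $o$ meets at most two edges, each of mass at most its own.
The edges at $o$ have total mass below $\frac14$.
So the mass condition of Lemma \ref{lem:quant} holds.
With $\xi$ as in (\ref{doubling}), the flow on $F_i$ that carries $q_i$ to $q+\xi$ has absolute value at most $2^g\delta$ on edges of index $g$.
The lemma thus applies with $t=8\varepsilon\le\frac12$, and
\[
\ell=2\beta\big(1536\varepsilon^2+12\rho+2\sqrt\rho\big)\le3072\beta\varepsilon^2+28\beta\delta\le\delta/8.
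\]

Let $\xi^*=p^*-q$.
The component $\{h_1\}$ of $F_3$ gives $\xi^*(h_1)\ge\delta-\ell$.
For $g<G$, the components $\{h_g,2g-1\}$, $\{h_g,2g\}$ and $\{2g-1,2g,h_{g+1}\}$ of the three forests give $\xi^*(h_{g+1})\ge2\xi^*(h_g)-3\ell$.
By induction,
\[
\xi^*(h_G)\ge3\ell+2^{G-1}(\delta-4\ell)\ge\varepsilon/4.
\]
Finally, $p_i\ge(1-\rho)q_i$ implies $\Delta(\pb)\le\delta+\rho\le2\delta$ and $p_1(h_G)\le q(h_G)+\rho$.
Hence $\Err(\pb)\ge\varepsilon/4-\rho\ge\varepsilon/5$, and (\ref{epslow}) gives the stated bound.\qed

\subsection{Proofs of the Corollaries}
\begin{proof}[Proof of Corollary \ref{cor:stale}]
Replace the costs by $c_l-\bar u(l)$.
This preserves the hypothesis of Theorem \ref{thm:line}.
In the new problem, the balanced state $(u_i-\bar u)_i$ has the same estimates $\pb$.
Its barycenter $\tilde p$ therefore satisfies $\tv{p_i-\tilde p}\le K\Delta(\pb)$.

Adding $\bar u$ to the optimal potentials of the new problem gives potentials $\tilde u_i$ of the original problem with $\E_i\sigma_{\tilde u_i}=\tilde p$ and $\sum_i\tilde u_i=m\bar u$.
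By (\ref{pinsker}),
\[
\langle\tilde u_i-u_i^*,\tilde p-p^*\rangle
=\beta\,\KL_i(\sigma_{\tilde u_i}|\sigma_{u_i^*})+\beta\,\KL_i(\sigma_{u_i^*}|\sigma_{\tilde u_i})\ge4\beta\tv{\tilde p-p^*}^2.
\]
The average of the left side over $i$ is $\langle\bar u,\tilde p-p^*\rangle\le(\max_l\bar u(l)-\min_l\bar u(l))\tv{\tilde p-p^*}$.
The triangle inequality concludes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
By Lemma \ref{lem:basic}(a), $\varphi$ is convex and $L$-smooth with $L=\lambda_{\max}(W)/\beta$.
For such a function, $T$ steps of the fast gradient method from $0$ reach a point $\eta'$ with $\varphi(\eta')-\varphi(\eta^*)\le2L\|\eta^*\|^2/T^2$ \cite{beck}.
Then $T$ steps of OGM-G reach a point $\eta$ with $\|\nabla\varphi(\eta)\|^2\le4L(\varphi(\eta')-\varphi(\eta^*))/T^2$ \cite{kim}.
This combination was observed in \cite{nesterov}, and it gives $\|\sqrt W\pb\|\le3L\|\eta^*\|/T^2$.

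Both methods form linear combinations of iterates and gradients with predetermined coefficients.
In the variable $u=\sqrt W\eta$, a step only needs $W\pb$, which takes one communication round.
The final state is balanced, so (\ref{network}) and Theorem \ref{thm:main} or Theorem \ref{thm:line} apply.
\end{proof}

\end{document}
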